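# An Abel–Ruffini Theorem for Barrier Certificates over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** To verify polynomial systems over unbounded domains, Wu et al. enlarged the class of polynomial barrier certificates by adjoining $\sqrt{1+\|\boldsymbol x\|^2}$. We ask how far this idea can be taken. If a system has a semialgebraic barrier certificate of exponential type with negative rate, does it have one expressible by radicals, that is, by arithmetic, real roots and finitely many semialgebraic case distinctions?

We prove that the answer is yes in dimension at most two and no in every higher dimension. For each odd $m\ge5$, we give an explicit polynomial system on $\mathbb R^3$ with an analytic certificate obtained by solving two equations of degree $m$. No certificate with negative rate, and no analytic certificate with any rate, can be built from radicals and equations of degree less than $m$. Consequently, no finite set of semialgebraic operations gives a template that is complete for semialgebraic certificates in dimension three.

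**Keywords:** Safety · Barrier certificates · Unbounded domains · Nash functions · Galois theory

## 1 Introduction

A barrier certificate proves safety by separating the initial states from the unsafe ones with a function whose growth along trajectories is controlled [13]. The exponential-type condition $\mathfrak L_fB\le\lambda B$ of Kong et al. [8] is convex in $B$, so it can be solved by semidefinite programming once a template for $B$ is fixed. Converse theorems provide certificates for robustly safe systems under boundedness assumptions [14]. Over a compact domain and with $\lambda<0$, polynomial templates lose nothing.

Over unbounded domains the template matters. Wu et al. [17] used homogenization to characterize polynomial certificates, and also certificates of the form
$$B_1(\boldsymbol x)+\sqrt{1+\|\boldsymbol x\|^2}\,B_2(\boldsymbol x),\qquad B_1,B_2\in\mathbb R[\boldsymbol x].\tag{1}$$
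They note that (1) covers only some semialgebraic functions. Their encoding follows the lifting method of Lasserre and Putinar [10], which handles any expression in arithmetic operations, roots, minima and maxima. It is therefore natural to try richer expressions when (1) fails.

Without dynamics, square roots are enough. By Mostowski's theorem [12], two disjoint closed semialgebraic sets are separated by a sum $\sum_iP_i\sqrt{Q_i}$ with polynomials $P_i$ and positive polynomials $Q_i$. Stengle [16] showed that the number of summands must grow with the dimension.

With dynamics, the closest results concern Lyapunov functions. Stable polynomial systems may have no polynomial Lyapunov function [1, 3, 4], even when they are homogeneous [11], although homogeneous systems always have a rational one [2]. Gasanov [6] characterizes the existence of semialgebraic Lyapunov functions for classes of planar sinks and gives a cubic sink with none. Zhao, Zhao and Gan [18] prove exponential degree lower bounds for polynomial and rational Lyapunov functions. We know of no result that compares certificates expressible by radicals with general semialgebraic ones.

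*Contributions.*

1. For each odd $m\ge5$, we construct a system on $\mathbb R^3$ that has an analytic semialgebraic certificate for every rate $\lambda\le0$. It has no certificate with $\lambda<0$ built from radicals and equations of degree less than $m$. The same holds for every $\lambda$ if the certificate is analytic or satisfies the derivative condition strictly. (See Sect. 4)
2. We deduce that, for negative rates and in every dimension $n\ge3$, no finite set of semialgebraic operations generates a template as powerful as all semialgebraic functions. (See Sect. 4)
3. We show that dimension three is minimal. For $n\le2$, every semialgebraic certificate with negative rate can be replaced by one with the same rate that is piecewise expressible by real radicals. (See Sect. 5)

The counterexamples use two known ideas. Almost periodic motion forces a monotone function to approximate a first integral [1, 4], and trajectories running in both directions between two curves constrain its values on them [18]. We turn these constraints into an exact identity between algebraic functions and apply Galois theory to it.

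*Organization.* Sect. 2 defines the function classes and Sect. 3 states the problem. Sect. 4 treats dimension three, Sect. 5 treats the plane, and Sect. 6 concludes.

## 2 Preliminaries

*Basic Notations.* A function is *semialgebraic* if its graph is, and *Nash* if it is also real analytic. We use the standard facts on cylindrical decomposition from [5]. The Lie derivative of $B$ along $f$ is $\mathfrak L_fB=\langle\nabla B,f\rangle$.

*Radical Functions.* A semialgebraic function $h:\mathbb R^k\to\mathbb R$ has *algebraic degree at most $d$* if $\mathbb R^k$ is a finite union of semialgebraic sets on each of which $h$ satisfies an equation
$$a_j(\boldsymbol x)h^j+\dots+a_0(\boldsymbol x)=0,\qquad 1\le j\le d,$$
where the $a_i$ are polynomials and $a_j$ has no zero on that set. Every semialgebraic function has finite algebraic degree. Degree one means piecewise rational.

**Definition 1.** Let $\mathcal E_d$ be the smallest class of functions that is closed under composition and contains all semialgebraic functions of algebraic degree at most $d$ and all roots $t\mapsto|t|^{1/k}$. The members of $\mathcal E_1$, and their restrictions to semialgebraic sets, are called *radical*.

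Radical functions include (1), the algebra of [10], and ReLU networks. They can be glued along finite semialgebraic partitions. For functions of one variable we ignore finite sets of points. With this convention the derivative of a radical function $c(\eta)$ is radical, since it lies piecewise in $\mathbb R(\eta,c)$.

*Galois Groups.* Let $m\ge5$. An algebraic element over a field is *$A_m$-free* if the Galois group of its minimal polynomial has no subquotient isomorphic to the alternating group $A_m$. Since $A_m$ is simple, the groups with this property are closed under subgroups, quotients and extensions. They include the solvable groups and $S_{m-1}$.

**Lemma 1.** *Let $\phi\in\mathcal E_{m-1}$ be a function on $\mathbb R^n$. There is a cylindrical decomposition of $\mathbb R^n$ on each open cell of which $\phi$ is Nash and $A_m$-free over $\mathbb R(\boldsymbol x)$.*

*Proof.* Fix an expression for $\phi$. Choose the decomposition so that, on each open cell, every subexpression is Nash, has constant sign, and has its arguments in a single piece of the operation applied to them. The subexpressions generate a tower of fields over $\mathbb R(\boldsymbol x)$. Each step has degree less than $m$ or adjoins a root. The normal closure of the tower is thus reached by successive Galois extensions whose groups embed in products of solvable groups and copies of $S_{m-1}$. ∎

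We also need the following approximation theorem.

**Theorem 1 (Shiota [15]).** *Let $N\in\mathcal C^1(\mathbb R^n)$ be semialgebraic, and let $\varepsilon$ be a positive continuous semialgebraic function on $\mathbb R^n$. There is a Nash function $N'$ on $\mathbb R^n$ with $|N-N'|+\|\nabla(N-N')\|<\varepsilon$.*

## 3 Problem Formulation

*Safety Problems.* A safety problem consists of a polynomial system $\dot{\boldsymbol x}=f(\boldsymbol x)$ on $\mathbb R^n$, a domain $\mathcal X$, an initial set $\mathcal I\subseteq\mathcal X$ and an unsafe set $\mathcal U\subseteq\mathcal X$. The three sets are closed and semialgebraic.

**Definition 2 ([8, 17]).** A *barrier certificate with rate $\lambda\in\mathbb R$* is a function $B\in\mathcal C^1(\mathbb R^n)$ such that, for some $\epsilon>0$,
$$B\le0\ \text{ on }\mathcal I,\qquad B\ge\epsilon\ \text{ on }\mathcal U,\qquad \mathfrak L_fB\le\lambda B\ \text{ on }\mathcal X.$$
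It is *strict* if the last inequality is strict everywhere on $\mathcal X$.

Negative rates are the usual choice; the experiments of [17] take $\lambda=-1$. For $\lambda<0$, the function $B-\epsilon/2$ satisfies all three conditions with a uniform margin. If $\mathcal X$ is compact, any polynomial that is $\mathcal C^1$-close to it is therefore a certificate.

This argument fails when $\mathcal X$ is unbounded, which leads to our question: **if a semialgebraic barrier certificate with negative rate exists, must a radical one exist?**

## 4 Radicals Do Not Suffice in Dimension Three

*The System.* Fix an odd $m\ge5$ and put
$$p(z)=z+z^m,\qquad q(z)=z+\tfrac12z^m,\qquad D_1=1+y^2p'(z),\qquad D_2=1+x^2q'(z).$$
Let $g$ be the rational vector field
$$\dot x=y(1+x^2),\qquad \dot y=-x(1+y^2),\qquad \dot z=xyz^m\Big(\frac2{D_1}-\frac1{D_2}\Big)-z\,p'(z)^2.\tag{2}$$
The safety problem $\mathcal S_m$ is given by
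$$f=D_1D_2\,g,\qquad \mathcal X=\mathbb R^3,\qquad \mathcal I=\{4z^2\le1\},\qquad \mathcal U=\{z\ge2\}.$$
The field $f$ is polynomial with rational coefficients. Since $D_1D_2\ge1$, the fields $f$ and $g$ have the same oriented orbits. Dots will denote derivatives along $g$.

Put $a=1/(1+x^2)$ and $b=1/(1+y^2)$. Then $\dot a=-2xya$ and $\dot b=2xyb$, so $ab$ is conserved. The polynomials $p$ and $q$ are Nash diffeomorphisms of $\mathbb R$. Hence
$$p(t)=z+(1-b)z^m,\qquad q(s)=t+\tfrac12(1-a)t^m\tag{3}$$
defines Nash functions $t,s\in\mathcal E_m$ on $\mathbb R^3$.

The idea is as follows. Far from the $z$-axis, trajectories turn quickly around it while $s$ barely changes. The coordinate $z$ is close to $p(s)$ when $y=0$, and close to $q(s)$ when $x=0$. A certificate must recover the same information from both values, and this requires inverting $p$ or $q$.

**Lemma 2.** *The function $s$ has the sign of $z$, and*
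$$|s|\le|z|\le p(q(|s|)),\qquad s\dot s\le-\tfrac34s^2,\qquad |\dot s|\le\tfrac54|z|\,p'(z)^4.$$

*Proof.* Equations (2) and (3) are invariant under $(z,t,s)\mapsto(-z,-t,-s)$, so we assume $z\ge0$. By (3) we have $0\le s\le t\le z$, $z\le p(t)$ and $t\le q(s)$. This gives the first claim.

Put $\kappa=zp'(z)^2$ and $\alpha(w)=w^m/(2+m(1-a)w^{m-1})$. The last equation of (2) reads
$$\dot z=\frac{z^m\,\dot b}{1+m(1-b)z^{m-1}}+\alpha(z)\dot a-\kappa .$$
Regard $t$ as a function of $(b,z)$ and $s$ as a function of $(a,t)$. Their partial derivatives
$$t_z=\frac{1+m(1-b)z^{m-1}}{p'(t)},\qquad s_t=\frac{1+\frac m2(1-a)t^{m-1}}{q'(s)}$$
both lie in $[1/p'(z),\,p'(z)]$. Differentiating (3) gives $\dot t=t_z(\alpha(z)\dot a-\kappa)$ and $\dot s=s_t(\dot t-\alpha(t)\dot a)$. Thus
$$\dot s=s_tt_z\,(\rho\,\dot a-\kappa),\qquad \rho=\alpha(z)-\alpha(t)/t_z.\tag{4}$$

We now bound $\rho$. From $bz^m=p(z)-p(t)\ge(z-t)z^{m-1}$ we get $z-t\le bz$. Hence $(1-(m-1)b)z^{m-1}\le t^{m-1}\le z^{m-1}$, and
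$$|1/t_z-1|\le m\,|t^{m-1}-(1-b)z^{m-1}|\le m^2bz^{m-1}.$$
On $[0,z]$ we have $0\le\alpha\le z^m/2$ and $0\le\alpha'\le mz^{m-1}/2$. Therefore
$$|\rho|\le\tfrac b2\,(mz^m+m^2z^{2m-1})\le\tfrac b2\,\kappa .$$
Since $b|\dot a|=2|xy|ab\le\frac12$, we obtain $|\rho\dot a|\le\kappa/4$. By (4),
$$\tfrac34z\le-\dot s\le\tfrac54z\,p'(z)^4,$$
which proves the remaining claims. ∎

Lemma 2 and the conservation of $ab$ show that all forward trajectories are bounded. In particular, they exist for all positive times.

**Lemma 3.** *Fix $\sigma\in(3,4)$. For large $R$ there are numbers $z^-_R$ and $z^+_R$ such that a trajectory segment contained in $\mathcal U$ passes, in this order, through*
$$(R,0,z_R^-),\qquad(0,R,q(\sigma)),\qquad(R,0,z_R^+).$$
*Moreover, $z_R^\pm\to p(\sigma)$ as $R\to\infty$.*

*Proof.* The pair $(x,y)$ moves periodically on the curve $(1+x^2)(1+y^2)=1+R^2$, which contains $(0,R)$ and $(R,0)$. Use the coordinates $(\arctan x,\arctan y)$. In each quadrant the curve is a monotone graph, so its length is at most $4\pi$. The speed is $\sqrt{x^2+y^2}$, which tends to infinity uniformly on the curve. Hence the period $T_R$ tends to $0$.

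At $(0,R,q(\sigma))$ we have $a=1$ and $b\to0$, so (3) gives $s\to\sigma$. By Lemma 2, $z$ and $\dot s$ are bounded independently of $R$ as long as $2\le s\le5$. The trajectory of $g$ through this point therefore exists for times in $[-T_R,T_R]$ and satisfies $s=\sigma+o(1)$ there. It stays in $\mathcal U$ because $z\ge s$.

Let $z_R^-$ and $z_R^+$ be its heights at the previous and next visits of $(x,y)$ to $(R,0)$. At these points $b=1$ and $a\to0$. So (3) gives $z=p(t)$ and $t=s+o(1)$. ∎

The next lemma shows that taking asymptotic coefficients cannot create the group $A_m$.

**Lemma 4.** *Let $\phi(R,z)$ belong to $\mathcal E_{m-1}$. Every open interval contains an open interval $J$ on which, for some integer $e\ge1$ and all large $R$,*
$$\phi(R,z)=\sum_{j\ge j_0}c_j(z)R^{-j/e}.$$
*The series converges, and it is an asymptotic expansion uniformly for $z\in J$. Each $c_j$ is Nash and $A_m$-free over $\mathbb R(z)$.*

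*Proof.* Put $\tau=1/R$ and $k=\mathbb R(z)$. Apply Lemma 1 with $z$ as the first coordinate. On some half-strip $(R_0,\infty)\times J$, the function $\phi$ is Nash and $A_m$-free over $k(\tau)$.

Clear denominators in its minimal polynomial. After shrinking $J$, the leading coefficient and the discriminant vanish only along $\tau=0$ in a complex polydisc containing $\{0\}\times\overline J$. For a suitable $e$, the function $\phi$ is then holomorphic in $(\tau^{1/e},z)$, apart from a pole along $\tau=0$. This gives the expansion. The $c_j$ are analytic, and they are semialgebraic because they are iterated limits.

Let $\bar k$ be an algebraic closure of $k$ containing all $c_j$. The field of Puiseux series in $\tau$ over $\bar k$ is algebraically closed, so it contains a splitting field $E$ of the series $\phi$ over $k(\tau)$. Acting on coefficients gives a homomorphism
$$\operatorname{Gal}(\bar k/k)\to\operatorname{Gal}(E/k(\tau)).$$
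Its kernel fixes $\phi$, and hence each $c_j$. Being normal, the kernel also fixes the conjugates of $c_j$. So the Galois group of $c_j$ over $k$ is a quotient of a subgroup of $\operatorname{Gal}(E/k(\tau))$. ∎

The algebraic obstruction comes from the fact that $p$ and $q$ form a correspondence without a core, in the terminology of [9].

**Lemma 5.** *Let $w(\sigma)$ be a Nash function on an interval. If $w$ is $A_m$-free over both $F_p=\mathbb R(p(\sigma))$ and $F_q=\mathbb R(q(\sigma))$, then $w$ is constant.*

*Proof.* We first show that $F_p\cap F_q=\mathbb R$. Suppose that $r$ is a nonconstant element of the intersection. Replacing $r$ by $1/(r-r(\infty))$ if necessary, we may assume that it has a pole at infinity. Expanding $r$ in powers of $p$, and then in powers of $q$, gives
$$r=C\sigma^{mk}\big(1+k\sigma^{1-m}+O(\sigma^{-m})\big)=C\sigma^{mk}\big(1+2k\sigma^{1-m}+O(\sigma^{-m})\big)$$
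with $C\ne0$ and $k\ge1$. This is impossible.

Let $F=\mathbb R(\sigma)$. The complex critical points $\zeta$ of $p$ are simple, and the critical values $(1-1/m)\zeta$ are distinct. The monodromy group of $p$ is thus transitive and generated by transpositions, so it is $S_m$. Hence the normal closure of $F/F_p$ has group $S_m$, and there is no field strictly between $F_p$ and $F$. The same argument applies to $q$.

Let $E$ be the splitting field of $w$ over $F_p$. If $F\subseteq E$, then $S_m$ is a quotient of $\operatorname{Gal}(E/F_p)$, contrary to the hypothesis. So $E\cap F=F_p$, and restriction gives $\operatorname{Gal}(EF/F)\cong\operatorname{Gal}(E/F_p)$. The minimal polynomial of $w$ over $F_p$ therefore remains irreducible over $F$.

Thus the monic minimal polynomial of $w$ over $F$ has its coefficients in $F_p$. By symmetry they also lie in $F_q$, so they are real constants. Hence $w$ is constant. ∎

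**Theorem 2.** *Let $m\ge5$ be odd.*

1. *For every $\lambda\le0$, the problem $\mathcal S_m$ has a Nash barrier certificate in $\mathcal E_m$. For $\lambda=-1$ one can take $B=4s^2-1$.*
2. *It has no barrier certificate in $\mathcal E_{m-1}$ with rate $\lambda<0$.*
3. *It has no analytic or strict barrier certificate in $\mathcal E_{m-1}$ with any rate.*

*Proof.* For item 1, choose an integer $k\ge1$ with $3k/2\ge|\lambda|$ and put $B=(2s)^{2k}-1$. On $\mathcal I$ we have $|s|\le\frac12$, so $B\le0$. On $\mathcal U$, (3) gives $t\ge1$ and then $s\ge\frac23$, so $B\ge\frac79$. Lemma 2 and $D_1D_2\ge1$ give
$$\mathfrak L_fB\le-\tfrac{3k}2(2s)^{2k}\le\lambda B.$$

Now let $B\in\mathcal E_{m-1}$ be a certificate with rate $\lambda\le0$. It is nonincreasing along trajectory segments in $\mathcal U$. By Lemma 3,
$$B(R,0,z_R^+)\le B(0,R,q(\sigma))\le B(R,0,z_R^-).\tag{5}$$
Apply Lemma 4 twice. We obtain an open interval $J\subset(3,4)$ and expansions
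$$B(R,0,z)=\sum_jc_j(z)R^{-j/e}\quad(z\in p(J)),\qquad B(0,R,z)=\sum_jd_j(z)R^{-j/e}\quad(z\in q(J)).$$

Suppose that some $c_j$ is nonconstant, and take the least such $j$. Fix $\sigma\in J$. Subtract $\sum_{i<j}c_iR^{-i/e}$ from all three terms of (5), multiply by $R^{j/e}$, and let $R\to\infty$. Both outer terms tend to $c_j(p(\sigma))$, so the middle term does too. By uniqueness of asymptotic expansions,
$$d_j(q(\sigma))=c_j(p(\sigma))\qquad(\sigma\in J).$$
This function of $\sigma$ is $A_m$-free over both $F_p$ and $F_q$. It is constant by Lemma 5, a contradiction.

Hence all $c_j$ are constant, so for large $R$ the value $B(R,0,z)$ does not depend on $z\in p(J)$. If $\lambda<0$ or $B$ is strict, then $\mathfrak L_fB<0$ on $\mathcal U$. The inequalities in (5) are then strict, which is impossible. If $B$ is analytic, then $B(R,0,\cdot)$ is constant on $\mathbb R$, contradicting $B(R,0,0)\le0<B(R,0,2)$. This proves item 2, and item 3 for $\lambda\le0$.

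Finally, let $B$ be any certificate with $\lambda>0$. If $B$ were negative at some point, it would tend to $-\infty$ along the bounded forward trajectory of that point. So $B\ge0$ everywhere, and $B$ vanishes on $\mathcal I$. Such a certificate is neither analytic nor strict. ∎

**Corollary 1.** *Let $n\ge3$, and let $\mathcal P$ be a finite set of semialgebraic functions, each in any number of variables. Some safety problem on $\mathbb R^n$ has a Nash certificate with rate $-1$, but no certificate with negative rate that is a composition of radical functions and members of $\mathcal P$.*

*Proof.* Choose an odd $m\ge5$ with $\mathcal P\subset\mathcal E_{m-1}$. Extend $\mathcal S_m$ by $n-3$ variables with derivative zero, on which the sets impose no condition. A certificate of the extended problem restricts to a certificate of $\mathcal S_m$. ∎

*Remark 1.* Polynomials, the functions (1), and polynomials in the homogenized coordinates $(1,\boldsymbol x)/\sqrt{1+\|\boldsymbol x\|^2}$ are analytic and radical. None of them certifies $\mathcal S_5$, whatever the degree and the rate. This is consistent with the completeness theorems of [17], which are relative to the existence of a certificate in the given class.

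## 5 Radicals Suffice in the Plane

In the plane, the asymptotic coefficients that the dynamics prescribes solve scalar linear equations of first order. Such equations create only radicals, by a classical trace argument going back to Abel and Liouville.

**Lemma 6.** *Let $c$ be a semialgebraic function on an interval with $c'=\alpha c+\beta$, where $\alpha$ and $\beta$ are radical. Then $c$ is radical.*

*Proof.* Subdivide the interval so that all three functions are Nash. The field $F=\mathbb R(\eta,\alpha,\beta)$ consists of radical functions and is closed under $d/d\eta$. Let $d=[F(c):F]$.

The trace commutes with differentiation, so $h=c-\operatorname{Tr}(c)/d$ satisfies $h'=\alpha h$. If $h\ne0$, its norm $\nu\in F$ satisfies $\nu'/\nu=\operatorname{Tr}(h'/h)=d\alpha$. Then $h^d/\nu$ is constant, so $h$ is radical. ∎

We next choose coordinates at infinity. On a surface with corners, an *edge chart* $(\xi,\eta)$ has range $\xi\ge0$ and boundary coordinate $\xi$. A *corner chart* has range $\xi,\eta\ge0$, and both coordinates are boundary coordinates.

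**Lemma 7.** *Let $N\not\equiv0$ be Nash on $\mathbb R^2$ and let $f$ be polynomial. There is a compact analytic surface with corners $P$, with interior $\mathbb R^2$, in which every boundary point is the center of a chart satisfying the following conditions.*

1. *The functions $x,y$ are rational in $\xi,\eta$, and $\xi,\eta$ are radical in $x,y$.*
2. *If two charts share a piece of edge $\{\xi=0\}=\{\xi'=0\}$, then the Taylor coefficients in $\xi$ of $\xi'$ and $\eta'$ are radical functions of $\eta$.*
3. *The function $N$ and the components of $f$ in the chart are analytic functions divided by monomials in the boundary coordinates.*
4. *Each of $1+|N|$ and $1+|\mathfrak L_fN|$ is bounded above and below by positive multiples of a monomial in the boundary coordinates with nonpositive integer exponents.*

*Proof.* We follow Jung's method [7]. Consider the minimal polynomials of the Nash functions
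$$N,\qquad\sqrt{1+N^2},\qquad\sqrt{1+(\mathfrak L_fN)^2},$$
with denominators cleared. Let $\Gamma$ be the curve where a leading coefficient, a constant coefficient or a discriminant of these polynomials vanishes.

Starting from the projective plane, blow up real points lying over the line at infinity, and let $\Delta$ be the preimage of that line. By embedded resolution of curves, finitely many blow-ups make $\Delta\cup\Gamma$ a normal crossing divisor at every real point of $\Delta$. Each such point has local coordinates $X,Y$ that generate $\mathbb R(x,y)$ and in which $\Delta$ is $\{X=0\}$ or $\{XY=0\}$. This holds initially, and it is preserved by the blow-up charts $(X,Y/X-c)$ and $(X/Y,Y)$.

Cut the real surface along $\Delta$ to obtain $P$, and choose signs so that the boundary coordinates are nonnegative. Put $\xi=X^{1/e}$, where $e$ is divisible by the factorials of the degrees of the three minimal polynomials. Put $\eta=Y$ in an edge chart and $\eta=Y^{1/e}$ in a corner chart. Item 1 is clear. Item 2 holds because $\xi'/\xi$ and $\eta'$ are rational functions or $e$-th roots of positive ones. The assertion about $f$ holds because its poles lie on $\Delta$.

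Take local analytic coordinates $(X,Y^*)$ with $\Delta\cup\Gamma\subseteq\{XY^*=0\}$, choosing $Y^*=Y$ at a corner. Continue one of the three functions from the quadrant $X,Y^*>0$ to the complement of the axes in a complex bidisc. It becomes single valued in $(X^{1/e},Y^{*1/e})$, and both it and its reciprocal have polynomial growth. It is therefore a Laurent monomial times an analytic unit in these variables.

At a corner, this proves items 3 and 4. In an edge chart, the function is analytic across $Y^*=0$ for $X>0$. So only nonnegative integer powers of $Y^*$ occur, and the formula extends to $Y^*\le0$. For the two positive functions, the monomial contains no $Y^*$. Its exponents are nonpositive because these functions are at least $1$. ∎

The following approximation result does not involve the sets $\mathcal X$, $\mathcal I$ and $\mathcal U$.

**Proposition 1.** *Let $f$ be a polynomial vector field on $\mathbb R^2$, let $N\in\mathcal C^1(\mathbb R^2)$ be semialgebraic, and let $\delta>0$. There is a radical $M\in\mathcal C^1(\mathbb R^2)$ such that, on $\mathbb R^2$,*
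$$|M-N|\le\delta(1+|N|),\qquad|\mathfrak L_f(M-N)|\le\delta(1+|\mathfrak L_fN|).\tag{6}$$

*Proof.* By Theorem 1 we may assume that $N$ is Nash. We may also assume $N\not\equiv0$ and $f\not\equiv0$, since for $f\equiv0$ the statement for any other field suffices.

Take $P$ from Lemma 7. Cover it by the relative interiors of finitely many compact coordinate rectangles. Cut its boundary into finitely many closed arcs, with corners only at endpoints, so that each arc has the form $\{0\}\times J$ in one of these rectangles. We interchange $\xi$ and $\eta$ in a corner chart when necessary.

*Step 1: the equations along an arc.* Fix an arc. Let $\omega=1$ in an edge chart. In a corner chart, let $\omega$ be a power of $\eta$ that clears the poles of $N$ and $f$ along $\eta=0$. By Lemma 7, there are integers $j_0,\ell\le0$ and a constant $C>0$ such that, on the rectangle,
$$N=\sum_{j\ge j_0}c_j(\eta)\xi^j,\qquad \xi^{j_0}\le C(1+|N|),\qquad\xi^\ell\le C(1+|\mathfrak L_fN|),\tag{7}$$
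and $\mathfrak L_fN$ has no terms of order less than $\ell$ in $\xi$. The functions $\omega c_j$ are Nash near $J$. Write
$$\omega\,\mathfrak L_f=\xi^r\big(A\,\xi\partial_\xi+H\,\partial_\eta\big),\qquad A=\sum_{i\ge0}A_i(\eta)\xi^i,\qquad H=\sum_{i\ge0}H_i(\eta)\xi^i.$$
Here $A$ and $H$ are analytic, the $A_i$ and $H_i$ are rational, and $A_0,H_0$ are not both identically zero. The coefficient of $\xi^{r+j}$ in $\omega\,\mathfrak L_f\sum_iv_i\xi^i$ is
$$\Lambda_j(v)=\sum_{j_0\le i\le j}\big(iA_{j-i}v_i+H_{j-i}v_i'\big).$$
Thus $\Lambda_j(c)=0$ for $j<\ell-r$.

Choose a positive integer $K$ that exceeds $\ell-r$ for every arc and exceeds the pole orders of $f$ in every rectangle. Choose $\mu\ge0$ bounding the pole orders of $N$ in every rectangle. Finally choose $k\ge2(K+\mu)+1$ larger than the degree of every $\omega$.

*Step 2: correcting the coefficients.* We claim that, for every $\gamma>0$, there are semialgebraic functions $u_j\in\mathcal C^k(\mathbb R)$, $j_0\le j<K$, such that:

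- $u_j$ vanishes outside $J$, and $\|u_j\|_{\mathcal C^k}<\gamma$;
- $c_j+u_j$ is radical on $J$;
- $\Lambda_j(u)=0$ for $j<\ell-r$.

Call an index $j$ *free* if $j\ge\ell-r$, or if $j=0$ and $H_0\equiv0$. Let $Z$ consist of the endpoints of $J$ and, when $H_0\equiv0$, the zeros of $A_0$ in $J$. For free $j$, put $u_j=Q_j/\omega-c_j$ on $J$. Here $Q_j$ is a polynomial that is close to $\omega c_j$ in $\mathcal C^{k'}(J)$ and has the same $k'$-jet on $Z$. Such polynomials exist by Weierstrass approximation and Hermite interpolation. The other indices are treated in two cases.

If $H_0\not\equiv0$, put $u_j=0$ for all non-free $j$. These indices precede the free ones, so the third condition holds. For non-free $j$, the equation $\Lambda_j(c)=0$ expresses $H_0c_j'+jA_0c_j$ through earlier coefficients and their derivatives. By induction and Lemma 6, $c_j$ is radical.

If $H_0\equiv0$, then $\Lambda_j(v)$ equals $jA_0v_j$ plus terms in earlier coefficients and their derivatives. For non-free $j$, define $u_j$ by $\Lambda_j(u)=0$. Then $\Lambda_j(c+u)=0$, so $c_j+u_j$ is radical by induction. If $0<\ell-r$, all $u_j$ with $j<0$ vanish, and so $\Lambda_0(u)=0$ holds as well.

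The construction uses a fixed number of differentiations, and of divisions by analytic functions whose zeros in $J$ lie in $Z$. By Taylor's formula, each operation loses a fixed number of derivatives and of orders of vanishing on $Z$, and is bounded between the corresponding norms. Taking $k'$ large, and then the approximations close enough, proves the claim.

Fix a semialgebraic $\mathcal C^k$ cutoff $\chi(\xi)$ that equals $1$ near $0$ and is supported within the rectangle. Put
$$E_J=\chi(\xi)\sum_{j_0\le j<K}u_j(\eta)\xi^j,$$
extended by zero. We have $|u_j|+|u_j'|=O(\gamma\omega)$. Expand $A$ and $H$ by Taylor's formula in $\xi$. The terms of $\mathfrak L_fE_J$ of order less than $\ell$ cancel, because $\Lambda_j(u)=0$. Hence
$$E_J=O(\gamma\xi^{j_0}),\qquad\mathfrak L_fE_J=O(\gamma\xi^\ell),$$
with constants independent of $\gamma$. By (7), for small $\gamma$ the function $N_1=N+\sum_JE_J$ satisfies (6) in place of $M$, with $\delta/2$ in place of $\delta$.

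Along the interior of an arc, the coefficients of $N_1$ of order less than $K$ are the radical functions $c_j+u_j$. Indeed, the correction for any other arc either vanishes nearby or comes from the adjacent edge at a corner, and in that case it vanishes to order $k$ along our arc. By Lemma 7(2), the coefficients of order less than $K$ are radical in every chart.

*Step 3: approximating the remainder.* In a corner rectangle, $\Phi=(\xi\eta)^\mu N_1$ is of class $\mathcal C^k$. Let $T_\xi$ and $T_\eta$ denote Taylor truncation below order $K+\mu$ in the respective variable. By Step 2, the function $(T_\xi+T_\eta-T_\xi T_\eta)\Phi$ is radical. The integral form of the remainder gives
$$(1-T_\xi)(1-T_\eta)\Phi=(\xi\eta)^{K+\mu}G,\qquad G\in\mathcal C^1.$$
Thus $N_1=W+(\xi\eta)^KG$, where $W$ is radical and is $\mathcal C^1$ off the boundary. In an edge rectangle we similarly get $N_1=W+\xi^KG$. In an interior rectangle we take $W=0$ and $G=N_1$.

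In the $i$-th rectangle, replace $G$ by a polynomial that is $\mathcal C^1$-close to it. This gives a radical function $M_i$. Fix a $\mathcal C^1$ partition of unity $(\varphi_i)$ on $P$, subordinate to the rectangles, by normalizing piecewise polynomial bump functions in the chart coordinates. Each $\varphi_i$ is radical on $\mathbb R^2$.

The function $M=\sum_i\varphi_iM_i$ is radical and $\mathcal C^1$ on $\mathbb R^2$. Since $K$ exceeds the pole orders of $f$, both $M-N_1$ and $\mathfrak L_f(M-N_1)$ are bounded by a fixed multiple of the $\mathcal C^1$ errors in the functions $G$. Making both smaller than $\delta/2$ proves (6). ∎

**Theorem 3.** *Let $n\le2$ and $\lambda<0$. If a safety problem on $\mathbb R^n$ has a semialgebraic barrier certificate with rate $\lambda$, then it has a strict radical barrier certificate with rate $\lambda$.*

*Proof.* The case $n=1$ reduces to $n=2$ by adding a variable with derivative zero and restricting to a line afterwards. So let $n=2$, let $B$ be the given certificate, and put $N=(\max(B,0)/\epsilon)^2$. This function is semialgebraic and $\mathcal C^1$. It satisfies $N=0$ on $\mathcal I$, $N\ge1$ on $\mathcal U$, and $\mathfrak L_fN\le2\lambda N\le0$ on $\mathcal X$.

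Apply Proposition 1 with $\delta=\min(1,|\lambda|)/5$. Then $M-\frac12$ is negative on $\mathcal I$ and at least $\frac1{10}$ on $\mathcal U$. On $\mathcal X$,
$$\mathfrak L_fM\le2(1-\delta)\lambda N+\delta<(1+\delta)\lambda N+|\lambda|\big(\tfrac12-\delta\big)\le\lambda\big(M-\tfrac12\big).$$
Hence $M-\frac12$ is the required certificate. ∎

## 6 Conclusion

For negative rates, radical barrier certificates are as powerful as semialgebraic ones exactly in dimensions one and two. From dimension three on, certificates may require equations of arbitrarily high degree, although square roots always suffice to separate the initial set from the unsafe set. The certificates of Theorem 2 still have a short description through the two equations (3). This suggests treating the defining equations of auxiliary variables as unknowns during synthesis.

Theorem 2 does not address certificates with $\lambda\ge0$ that are neither strict nor analytic, and we do not claim that the examples persist under perturbation. Theorem 3 uses case distinctions and roots of arbitrary order. We leave open whether square roots suffice in the plane when the negative rate may be changed, and whether adding exponentials and logarithms removes the obstruction in dimension three.
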